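\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,framed,float}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Equivalence of Search and Two-Sample Testing\\ with applications to the Most Biased Coin Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the general form of the most biased coin problem, ``light'' coins produce samples from a distribution $P$ on $[0,1]$, a fraction $\alpha$ of ``heavy'' coins produce samples from a distribution $Q$ with a larger mean, and one heavy coin must be found with error probability $\delta$. \citet{jhr} solved this problem with no knowledge of $\alpha,P,Q$, at a cost that grows as the inverse square of the gap between the means. We show that the gap can be removed from the bound altogether when $\alpha\le1/4$. For every class of pairs $(P,Q)$, at constant confidence and known $\alpha$, the search costs the same up to constants as two-sample testing with sample sizes in ratio $\alpha$. We then determine the cost of not knowing the parameters. For distributions on $k$ given points at total variation distance $\rho$, the minimax number of samples over all instances with $1/(\alpha\rho^2)\le H$ is of order
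\[
\sqrt k\,G+(kG)^{2/3}+H\log(1/\delta),\qquad G=H\big(\log H+\sqrt{\log(1/\delta)}\big).
\]
One algorithm attains this rate for all $H$ at once. It holds a single coin at a time, and on every pair of distributions on $[0,1]$ its guarantee is at least as good as that of Jamieson et al., up to a constant.
\end{abstract}

\section{Introduction}
A rare and valuable item can be recognized in two ways: by being better than the others, or by being different from them. This paper is about how much cheaper the second way can be. A player draws coins from an infinite bag. Each coin is heavy with probability $\alpha\le 1/2$ and light otherwise. Flipping a light coin gives a sample from $P$ and flipping a heavy coin gives a sample from $Q$, where $P$ and $Q$ are distributions on $[0,1]$ with means $\theta_0<\theta_1$. The player wants to end up holding a heavy coin after as few flips as possible.

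\citet{ck} and \citet{mtn} treated versions of this problem in which some or all of the parameters are known. \citet[Theorem 8]{jhr} gave an algorithm that needs none of them. With $\epsilon=\theta_1-\theta_0$, it succeeds with probability $1-\delta$, and its expected number of samples is of order at most
\begin{equation}\label{eq:jhr}
\frac{\log\frac1{\alpha\epsilon^2}}{\alpha\epsilon^2}\Big(\alpha\log\tfrac1{\epsilon^2}+\log\log_2\tfrac1{\alpha\epsilon^2}+\log\tfrac1\delta\Big).
\end{equation}
However, this bound sees $P$ and $Q$ only through their means, and outside the Bernoulli case it can be off by an arbitrarily large factor. For example, let $P$ be a point mass at $1/2$, let $Q=\text{Bernoulli}(1/2+\epsilon)$, and let $\alpha\le1/4$. Then \eqref{eq:jhr} diverges as $\epsilon\to0$. Our algorithm is told nothing about this instance and uses $O(\frac1\alpha\log\frac1\alpha+\log\frac1\delta)$ samples for every $\epsilon$. It never has to find out which mean is larger, because heavy coins are the minority and it is enough to certify that a coin is unlike most others.

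We determine what takes the place of the gap. Our contributions are as follows.
\begin{itemize}
\item For an arbitrary class of pairs $(P,Q)$ and a known $\alpha\le1/4$, we show that the cost of the search at constant confidence is, up to constants, the least value of $m+n/\alpha$ for which the class has a two-sample test with sample sizes $m$ and $n$ (Theorems~\ref{thm:equivlower} and~\ref{thm:equivupper}).
\item We improve \eqref{eq:jhr} without knowledge of $\alpha,P,Q$ (Theorem~\ref{thm:main}). For $\alpha\le 1/4$ the gap is replaced by the Kolmogorov distance, which is never smaller, or by the total variation distance between histograms. For all $\alpha\le1/2$, the last factor of \eqref{eq:jhr} gives way to an additive confidence term that does not involve $\alpha$.
\item For distributions on $k$ points we prove a lower bound that matches our algorithm up to an absolute constant, jointly in $k$, $H$ and $\delta$ (Theorem~\ref{thm:unknownlower}). At constant confidence, not knowing $\alpha$ and $\rho$ costs a factor of order $\log H$ when $k\le H^2$, and of order $(\log H)^{2/3}$ when $k\ge(H\log H)^2$.
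\end{itemize}

\subsection{Motivation and Related Work}
The applications proposed by \citet{jhr} include screening crowd workers and detecting anomalies. In both, an observation is typically a rating, a response time or a measurement. Two populations can then have nearly the same mean and very different histograms.

The problem is a special case of pure exploration with infinitely many arms. Later work in that area allows more general distributions of arm means \citep{aziz,ksj,deheide,gs}, and \citet{lv} estimate the fraction of heavy coins. These results measure difficulty through the means of the arms. We keep the model with two distributions, as in the problem statement of \citet{jhr}, and exploit their shapes. This is a real use of the model: the proof of \eqref{eq:jhr} needs only that coins of one kind share a mean. Our algorithm borrows the doubling over ``landmarks'' from that paper. Its random walk for discarding coins is the classical device of quickest search \citep{lai,mtn}.

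Our tests come from distribution testing. Two-sample testing with unequal sample sizes was studied by \citet{ajos} and \citet{bv}, and settled by \citet{dk}. The dependence on the confidence is due to \citet{dgkpp}. Lemma~\ref{lem:histtest} below is a version of the flattening test of \citet{dk}, and Lemma~\ref{lem:histlearn} is a version of the separating set of \citet{ghp}. We prove both for completeness and claim neither as new. Our hard instances combine the perturbation of \citet{paninski} with the large masking atoms used in closeness lower bounds \citep{cdvv,dk}.

Recognizing an outlier by its difference from the majority is the principle of universal outlier testing \citep{lnv,zou}. The closest work of this kind is that of \citet{kps,kps2}, who cluster a finite collection of discrete distributions into two groups. The first of these papers gives bounds that match up to a factor logarithmic in the size of the collection. The use of unequal sample sizes for such a task, and the polynomial shape of our rates, should be credited to this literature. What we add is an equivalence that loses only constants and holds for every class, and the exact order of the cost of adaptation at every small error probability. The main obstacle in our lower bound is that all heavy coins share one $Q$. Together they supply more than enough samples to detect it, so we must show that a procedure cannot pool them.

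\subsection{Preliminaries}
The letters $c,C,C'$ denote positive absolute constants whose values may change between occurrences. We write $\lambda=\log(e/\delta)$.

\begin{definition}
The \emph{Kolmogorov distance} is $\kappa=\sup_y|P([0,y])-Q([0,y])|$. Given a partition of $[0,1]$ into $k$ cells with masses $p_x$ under $P$ and $q_x$ under $Q$, the \emph{histogram distance} is $\rho=\frac12\sum_x|p_x-q_x|$.
\end{definition}
Integrating the difference of the distribution functions shows that $\kappa\ge\epsilon$.

\begin{definition}
An \emph{$(m,n)$-test} is a possibly randomized map $\varphi:[0,1]^m\times[0,1]^n\to\{0,1\}$. It \emph{separates} $(P,Q)$ if it outputs $1$ with probability at most $0.01$ under $P^m\otimes P^n$ and at least $0.99$ under $P^m\otimes Q^n$. For a class $\cC$ of pairs, let
\[
\cT(\cC,\alpha)=\inf\{m+n/\alpha:\text{ some $(m,n)$-test separates every pair in $\cC$}\}.
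\]
\end{definition}

Our rates are expressed through the function
\[
\Psi_k(x)=\sqrt k\,x+(kx)^{2/3}.
\]
It is increasing and subadditive, and $\Psi_k(ax)\le a\Psi_k(x)$ for $a\ge1$. Moreover
\begin{equation}\label{eq:psi}
t\ge\Psi_k(x)\quad\Longrightarrow\quad \frac{t\sqrt{\min\{t,k\}}}{k}\ge x\quad\Longrightarrow\quad t\ge\tfrac12\Psi_k(x).
\end{equation}
We also use the following inequality. For probability measures $\bP,\bQ$ and a random variable $Y\in[0,1]$,
\begin{equation}\label{eq:change}
\E_{\bQ}[Y]\le2\,\E_{\bP}[Y]+2\,KL(\bP,\bQ).
\end{equation}
Indeed, their densities satisfy $q\le2p+2(\sqrt q-\sqrt p)^2$, and $\int(\sqrt q-\sqrt p)^2\le KL(\bP,\bQ)$.

\subsection{The Most Biased Coin Problem Statement}
A \emph{bag} is a triple $(\alpha,P,Q)$, where $\alpha\in(0,1/2]$ and $P,Q$ are distributions on $[0,1]$ with $Q$ having the larger mean. Coins are independently heavy with probability $\alpha$. Given the kinds of the coins, all samples are independent, with law $Q$ for heavy coins and $P$ for light ones.

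We follow the protocol of \citet{jhr}, which we call the \emph{one-coin rule}. At each step a procedure samples its current coin, or abandons it for good and samples a new one, or stops and declares the current coin heavy. It may randomize and may remember all past samples. Its total number of samples is $T$.

\begin{definition}
A procedure is \emph{$\delta$-safe} if on every bag it declares a light coin with probability at most $\delta$. It is \emph{$\delta$-probably correct} if on every bag it declares a heavy coin with probability at least $1-\delta$.
\end{definition}
The second property implies the first. Fix any $k\ge2$ distinct points of $[0,1]$, called faces. A bag is \emph{$k$-sided} if $P$ and $Q$ are supported on the faces. For such bags we put one face in each cell, so that $\rho$ is the total variation distance. Let $\mathcal B(k,H)$ be the set of $k$-sided bags with $\alpha\le1/4$ and $1/(\alpha\rho^2)\le H$. Proofs are deferred to the appendices.

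\section{Lower bounds}
Section~\ref{sec:lowerknown} treats procedures that may be tuned to the parameters. Section~\ref{sec:lowerunknown} shows that a procedure which must serve many parameter values at once pays more.

\subsection{Sample complexity when parameters are known}\label{sec:lowerknown}
A search that takes $t$ samples from coins that all look alike spends about $\alpha t$ of them on a randomly marked $\alpha$ fraction of the coins. Planting an unknown source at the marked coins therefore turns a search into a two-sample test.

\begin{theorem}\label{thm:equivlower}
Fix $\alpha\le1/4$ and a class $\cC$ of pairs. Suppose that on every bag $(\alpha,P,Q)$ with $(P,Q)\in\cC$, a procedure declares a heavy coin with probability at least $9/10$ and has $\E[T]\le t$. Then $t\ge c\,\cT(\cC,\alpha)$.
\end{theorem}

Here and below, a class consists of pairs in which $Q$ has the larger mean. For $k$-sided bags we also obtain the dependence on $\delta$.

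\begin{theorem}\label{thm:knownlower}
There is an absolute constant $\delta_0>0$ with the following property. Let $k\ge2$, $\alpha\le1/4$, $0<\rho\le1/168$ and $\delta\le\delta_0$. For every $\delta$-safe procedure there is a $k$-sided bag with this $\alpha$ and total variation distance at least $\rho$ on which
\[
\E[T]\ge c\left[\Psi_k\Big(\frac1{\alpha\rho^2}+\frac{\sqrt\lambda}{\rho^2}\Big)+\frac\lambda{\rho^2}\right].
\]
\end{theorem}

\subsection{Sample complexity when parameters are unknown}\label{sec:lowerunknown}
The class $\mathcal B(k,H)$ contains bags whose heavy coins are rare and conspicuous, and bags whose heavy coins are common and hard to recognize. It spans on the order of $\log H$ such scales. The next theorem says that work done for one scale does little for the others.

\begin{theorem}\label{thm:unknownlower}
There are absolute constants $H_0,\delta_0>0$ such that for all $k\ge2$, $H\ge H_0$ and $\delta\le\delta_0$, every $\delta$-safe procedure satisfies
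\[
\sup_{\mathcal B(k,H)}\E[T]\ge c\Big[\Psi_k\big(H\log H+H\sqrt\lambda\big)+H\lambda\Big].
\]
\end{theorem}

\begin{remark}
Theorems~\ref{thm:knownlower} and~\ref{thm:unknownlower} use safety only on $k$-sided bags. Theorems~\ref{thm:equivlower} and~\ref{thm:knownlower} also hold for procedures that return to earlier coins. Our proof of the factor $\log H$ in Theorem~\ref{thm:unknownlower} does use the one-coin rule.
\end{remark}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|l|}\hline
\textbf{Setting}&\textbf{Upper bound}&\textbf{Matched by}\\\hline
Any class, known $\alpha$, $\delta=0.1$ (Theorem~\ref{thm:equivupper})&$\cT(\cC,\alpha)$&Theorem~\ref{thm:equivlower}\\\hline
$k$-sided, known $\alpha,\rho$ (Corollary~\ref{cor:tuned})&$\Psi_k\big(\frac1{\alpha\rho^2}+\frac{\sqrt\lambda}{\rho^2}\big)+\frac\lambda{\rho^2}$&Theorem~\ref{thm:knownlower}\\\hline
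$\mathcal B(k,H)$, unknown $\alpha,\rho,H$ (Theorem~\ref{thm:main})&$\Psi_k(H\log H+H\sqrt\lambda)+H\lambda$&Theorem~\ref{thm:unknownlower}\\\hline
Any bag, nothing known (Theorem~\ref{thm:main})&$\frac1{\alpha\kappa^2}\log\frac1{\alpha\kappa^2}+\frac\lambda{\kappa^2}$&\\\hline
\end{tabular}
\caption{Expected number of samples for $\alpha\le1/4$, up to absolute constants. None of the bounds depends on the gap between the means.}\label{tab}
\end{table}

\section{Upper bounds and algorithms}
We now give algorithms that meet these lower bounds; Table~\ref{tab} collects the results. All of them repeat one subroutine, which we describe first. The main result is Theorem~\ref{thm:main} in Section~\ref{sec:main}.

\subsection{Screening and certifying a coin}
Once a sample from a light reference coin is fixed, a two-sample test turns every other coin into a Bernoulli coin, and these can be screened by a random walk. Certifying the survivor takes a second ingredient.

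\begin{definition}
An \emph{$(m,b)$-learner} is a possibly randomized map from two samples of size $m$ to a function $f:[0,1]^b\to[0,1]$. It has \emph{margin} $\gamma$ on $(P,Q)$ if, on input from $P^m\otimes Q^m$, we have $\E_{Q^b}[f]-\E_{P^b}[f]\ge\gamma$ with probability at least $1/60$.
\end{definition}

The mean of $f$ over the whole bag is at least as close to its mean on the majority kind as to its mean on the minority kind. Rule (B) of Algorithm~\ref{alg:round} uses this fact to certify a heavy coin. A \emph{block} is a sequence of $b$ samples from one coin.

\begin{algorithm}[t]
\begin{framed}
\noindent\textbf{Given} integers $m,s,b$; $\delta'\in(0,1/2]$; a finite set $J$ of positive integers; an $(m,n_j)$-test $\varphi_j$ for each $j\in J$; an $(m,b)$-learner.\\
\textbf{Initialize} $K_j=2^{j+12}$, $h_j=2j+17$, $w=\sqrt{\log(10/\delta')/(2s)}$.
\begin{enumerate}
\item \textbf{Draw} $s$ coins and store one block from each.
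\item \textbf{Draw} a reference coin. Store two samples $Y,Y'$ of size $m$, and $s$ blocks. For each $j\in J$, evaluate $\varphi_j(Y,\cdot)$ on $K_j$ fresh samples of size $n_j$ from this coin. \textbf{Delete} $j$ if more than a quarter of the outputs are $1$.
\item \textbf{Repeat} for each remaining $j$ in increasing order, allowing $K_j$ evaluations in total for $j$:\\
\textbf{Draw} a coin and set a counter to $1$. Keep evaluating $\varphi_j(Y,\cdot)$ on fresh samples from it, adding $1$ to the counter for output $1$ and subtracting $1$ for output $0$. At $0$, start again with a new coin. At $h_j$, \textbf{promote} the coin and go to step 4.\\
If no coin is promoted for any $j$, \textbf{Output} \texttt{null}.
\item \textbf{Take} a sample $Z$ of size $m$ and $s$ blocks from the promoted coin, and learn $f$ from $(Y',Z)$. Let $\bar f_{\rm mix},\bar f_{\rm ref},\bar f_{\rm pro}$ be the averages of $f$ over the blocks of steps 1, 2 and 4. Let $\bar x_{\rm ref},\bar x_{\rm pro}$ be the averages of the first entries of the blocks of steps 2 and 4.
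\item \textbf{Declare} the promoted coin heavy if\\
(A) $\bar x_{\rm pro}-\bar x_{\rm ref}>2w$, or\\
(B) $\bar f_{\rm pro}-\bar f_{\rm ref}>2w$ and $\bar f_{\rm pro}+\bar f_{\rm ref}-2\bar f_{\rm mix}>4w$.\\
Otherwise \textbf{Output} \texttt{null}.
\end{enumerate}
\end{framed}
\caption{One round of screening and certification.}\label{alg:round}
\end{algorithm}

\begin{theorem}\label{thm:round}
Algorithm~\ref{alg:round} obeys the one-coin rule, and on every bag the following hold.
\begin{enumerate}
\item It takes at most $C(m+sb+\sum_{j\in J}2^jn_j)$ samples.
\item It declares a light coin with probability at most $\delta'$.
\item Suppose $\varphi_j$ separates $(P,Q)$ for some $j\in J$ with $2^j\ge1/\alpha$. Suppose also that either $s>8\log(10/\delta')/\epsilon^2$, or $\alpha\le1/4$ and the learner has a margin $\gamma>0$ with $s>128\log(10/\delta')/\gamma^2$. Then it declares a heavy coin with probability at least $1/300$.
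\end{enumerate}
\end{theorem}

\subsection{Strategies when $\alpha$ is known}
A single scale $j$ suffices in this case, and we obtain the converse of Theorem~\ref{thm:equivlower}.

\begin{theorem}[Known $\alpha$, any class]\label{thm:equivupper}
Fix $\alpha\le1/4$ and $\delta\in(0,1)$. If an $(m,n)$-test separates every pair in $\cC$, then some $\delta$-safe procedure has $\E[T]\le C(m+n/\alpha+n\lambda)$ on all bags $(\alpha,P,Q)$ with $(P,Q)\in\cC$.
\end{theorem}

For histograms, a better learner gives the confidence term of Theorem~\ref{thm:knownlower}.

\begin{corollary}[Known $\alpha,\rho$]\label{cor:tuned}
Fix $\alpha\le1/4$, $\delta\in(0,1)$, $\rho\in(0,1]$ and a partition into $k$ cells. Some $\delta$-safe procedure has
\[
\E[T]\le C\left[\Psi_k\Big(\frac1{\alpha\rho^2}+\frac{\sqrt\lambda}{\rho^2}\Big)+\frac\lambda{\rho^2}\right]
\]
on all bags with this $\alpha$ and histogram distance at least $\rho$.
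\end{corollary}

\subsection{Fully adaptive strategies when $\alpha,P,Q$ are unknown}\label{sec:main}
Algorithm~\ref{alg:main} doubles a budget and spreads it evenly over the scales. It alternates between two modes. The \emph{threshold mode} uses the Kolmogorov--Smirnov tests and the learner of Lemma~\ref{lem:ks}. The \emph{histogram mode} uses the tests and the learner of Lemmas~\ref{lem:histtest} and~\ref{lem:histlearn}, which depend only on the partition and the sample sizes. This mode begins at a budget of about $k^{2/3}$, which keeps a factor $\log k$ out of the bound. Any partition may be supplied, including the trivial one.

\begin{algorithm}[t]
\begin{framed}
\noindent\textbf{Given} $\delta\in(0,1)$ and a partition of $[0,1]$ into $k\ge1$ cells.\\
\textbf{Initialize} $\ell_0=0$ for the threshold mode and $\ell_0=\lceil\frac23\log_2k\rceil$ for the histogram mode.\\
\textbf{Repeat} for stages $\ell=1,2,\dots$ and for each mode with $\ell_0<\ell$:\\
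\hspace*{1.5em}\textbf{Set} $B=2^\ell$, $i=\ell-\ell_0$, $n_j=\lfloor B/(i2^j)\rfloor$, $J=\{1\le j\le2i:n_j\ge1\}$.\\
\hspace*{1.5em}\textbf{Run} Algorithm~\ref{alg:round} in this mode $500$ times, with $m=s=B$, $b=1$, $\delta'=\delta/(2000i^2)$.\\
\hspace*{1.5em}\textbf{Stop} as soon as a coin is declared heavy.
\end{framed}
\caption{Search with unknown parameters.}\label{alg:main}
\end{algorithm}

\begin{theorem}[Unknown $\alpha,P,Q$]\label{thm:main}
Algorithm~\ref{alg:main} obeys the one-coin rule and is $\delta$-probably correct. On every bag it satisfies both of the following.
\begin{enumerate}
\item[(a)] With $\Delta=\kappa$ if $\alpha\le1/4$ and $\Delta=\epsilon$ otherwise,
\[
\E[T]\le C\left[\frac1{\alpha\Delta^2}\log\frac1{\alpha\Delta^2}+\frac\lambda{\Delta^2}\right].
\]
\item[(b)] If $\alpha\le1/4$ and $\rho>0$, then with $H=1/(\alpha\rho^2)$,
\[
\E[T]\le C\left[\Psi_k\Big(H\log H+\frac{\sqrt\lambda}{\rho^2}\Big)+\frac\lambda{\rho^2}\right].
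\]
\end{enumerate}
\end{theorem}

Since $\Delta\ge\epsilon$, part (a) implies \eqref{eq:jhr} for all $\delta\le1/2$. Part (b) and Theorem~\ref{thm:unknownlower} together give the minimax rate.

\begin{corollary}\label{cor:minimax}
For $k\ge2$, $H\ge H_0$ and $\delta\le\delta_0$, the infimum of $\sup_{\mathcal B(k,H)}\E[T]$ over $\delta$-probably correct procedures is within absolute constant factors of $\Psi_k(H\log H+H\sqrt\lambda)+H\lambda$. Algorithm~\ref{alg:main} attains this rate without knowing $H$.
\end{corollary}

When no partition suggests itself, the resolution can be learned as well, at a polylogarithmic cost in the number of cells. Let $\rho_r$ be the histogram distance for $2^r$ equal intervals, and put $H_r=1/(\alpha\rho_r^2)$ and $\lambda_r=\lambda+\log r$.

\begin{corollary}\label{cor:free}
There is a $\delta$-probably correct procedure, whose only input is $\delta$, that satisfies Theorem~\ref{thm:main}(a) and, whenever $\alpha\le1/4$,
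\[
\E[T]\le C\inf_{r\ge1:\ \rho_r>0}r^2\left[\Psi_{2^r}\Big(H_r\log H_r+\frac{\sqrt{\lambda_r}}{\rho_r^2}\Big)+\frac{\lambda_r}{\rho_r^2}\right].
\]
\end{corollary}

\section{Conclusion}
When heavy coins are a clear minority, finding one is a two-sample testing problem, and the gap between the means need not enter its cost. For $k$-sided bags we have found that cost up to constants, with and without knowledge of the parameters. Three questions remain open here: whether the factor $\log H$ persists for all $k$ when earlier coins may be revisited, how much of the factor $r^2$ in Corollary~\ref{cor:free} is necessary, and at what rate the gap reappears as $\alpha$ approaches $1/2$.

\appendix
\section{Proofs of Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:equivlower}}
Let $m=\lceil10t\rceil$ and $n=\lfloor20\alpha m\rfloor$. Given samples $Y$ and $Z$ of these sizes, simulate the procedure for at most $m$ samples. Mark each coin independently with probability $\alpha$. Feed marked coins from $Z$ and the others from $Y$. Output $1$ if the procedure declares a marked coin or asks for more than $n$ samples from marked coins.

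If $(Y,Z)\sim P^m\otimes Q^n$, the output is $1$ whenever the simulated search would declare a heavy coin within $m$ samples. By Markov's inequality this has probability at least $0.9-0.1=0.8$. If $(Y,Z)\sim P^m\otimes P^n$, we are simulating a run that is independent of the marks. The output is then $1$ with probability at most $\alpha+\alpha m/(n+1)\le0.3$. A majority vote over a constant number of independent copies separates every pair in $\cC$. Finally $m+n/\alpha\le21m\le231t$, because $t\ge1$. \qed

\subsection{A family of hard instances}
We begin with the argument of \citet[Claim 1]{jhr}.

\begin{claim}\label{claim:null}
Let $P$ be supported on the faces and give positive mass to at least two of them. If all coins have law $P$, then a $\delta$-safe procedure stops within $t$ samples with probability at most $\delta$, for every $t$.
\end{claim}
\begin{proof}
Call this probability $\pi$, and let $Q$ be the point mass at the largest face. In the bag $(\alpha,P,Q)$ the first $t$ coins are light with probability $(1-\alpha)^t$. Hence $(1-\alpha)^t\pi\le\delta$. Let $\alpha\to0$.
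\end{proof}

Fix an integer $t\ge1$ and $\eta\in(0,1/2]$, and put $\beta=\tanh^{-1}\eta\in[\eta,2\eta]$. Let $k'=\lfloor k/2\rfloor$. Label $2k'$ of the faces as $(x,\sigma)$, with a \emph{location} $x\in\{1,\dots,k'\}$ and a \emph{sign} $\sigma=\pm1$. We use random distributions
\[
P(x,\sigma)=p_x/2,\qquad Q(x,\sigma)=p_x(1+\eta z_x\sigma)/2.
\]
The prior on $(p,z)$, together with a variable $W$ used only in the analysis, depends on $\omega=8t/k'$.

\emph{Case $\omega>1/40$.} Let $p_x=1/k'$, let the $z_x$ be independent fair signs, and let $W$ be constant.

\emph{Case $\omega\le1/40$.} Each location is independently \emph{large} with probability $\omega$ and \emph{small} otherwise. A large location has $\nu_x=1$ and $z_x=0$. A small one has $\nu_x=\omega$ and an independent fair sign $z_x$. Put $p_x=\nu_x/\sum_y\nu_y$. Given $(\nu,z)$, form a pool with $W_x\sim\text{Poisson}(\nu_x)$ copies of each location $x$, independently. We condition the whole construction on $\sum_xW_x\ge4t$. Since $\sum_x\nu_x\ge8t$, this event has probability at least $1/2$ by Chebyshev's inequality. Given $(\nu,z)$ and the size of the pool, a random ordering of the pool is an i.i.d.\ sequence from $p$. We may therefore generate the locations of up to $2t$ samples by drawing from the pool without replacement.

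In both cases the law of $(p,z,W)$ does not depend on $\eta$.

An \emph{experiment} takes at most $2t$ samples. It decides whether to stop, to request a $P$-sample or to request a $Q$-sample by looking at the earlier samples and at an independent seed. At a given step, let $\cF$ be generated by the seed, $W$ and the earlier samples. Let $S_x$ be the sum of the signs of the earlier requested $Q$-samples at location $x$, and let
\[
U=\sum_x\tanh^2(\beta S_x).
\]

\begin{lemma}\label{lem:prior}
Put $u=\min\{1,C_1\min\{t,k\}/k^2\}$ for a suitable absolute constant $C_1\ge1$.
\begin{enumerate}
\item[(i)] With probability at least $1/5$, $Q$ has a larger mean than $P$ and their total variation distance is at least $\eta/84$.
\item[(ii)] In any experiment, the law of the next location $x$ given $\cF$ depends only on $W$ and the earlier locations. Given $\cF$ and $x$, the sign of a $P$-sample is fair. The sign of a $Q$-sample has mean $g=\eta\,\E[z_x\mid\cF,x]$, where $|g|\le\eta$ and $\E[g^2\mid\cF]\le u\eta^2U$.
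\item[(iii)] A $Q$-sample changes $U$ by at most $\beta$ in absolute value, and the conditional mean of the change is at most $2\beta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The distance is $\frac\eta2\sum_xp_x|z_x|$, which equals $\eta/2$ in the first case. In the second case the number of large locations has mean $8t$ before conditioning. After conditioning, it is therefore at most $160t\le k'/2$ with probability at least $9/10$. The small locations then have total mass at least $4t/(160t+8t)=1/42$. Given $p$ and the set $\{x:z_x\ne0\}$, the difference of the means is a nonempty sum of nonzero numbers with independent fair signs. It is symmetric and vanishes with probability at most $1/2$, so it is positive with probability at least $1/4$.

(ii) The statement about locations holds by construction. Given $W$, the $z_x$ are independent of each other and of the sequence of locations. The likelihood of the observed signs factors over locations, so
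\[
\E[z_x\mid\cF]=\pi_x\tanh(\beta S_x),\qquad\pi_x=\P(z_x\ne0\mid\cF),
\]
and revealing the next location does not change this. It suffices to show that $\P(\text{next location is }x\mid\cF)\,\pi_x^2\le u$ whenever $S_x\ne0$. This product is always at most $1$. In the first case it equals $1/k'$, and $k\le3k'<960t$ gives the bound.

In the second case, a location that has already appeared can appear again only if $W_x\ge2$. Given $W$, the odds that $x$ is small are $\frac{1-\omega}{\omega}e^{1-\omega}\omega^{W_x}\le e\,\omega^{W_x-1}$. The observed signs multiply these odds by at most $(3/2)^{W_x}$. At least $2t$ items remain in the pool. So the product is at most
\[
\frac{W_x}{2t}\,e^2\omega^{2W_x-2}(9/4)^{W_x}\le\frac{C\omega^2}t\le\frac{C't}{k^2},
\]
uniformly over $W_x\ge2$, because $\omega\le1/40$. In this case $t\le k$, so the bound follows.

(iii) The first two derivatives of $y\mapsto\tanh^2(\beta y)$ are bounded in absolute value by $\beta$ and $2\beta^2$. A step of $\pm1$ with mean $g$ thus has expected effect at most $|g|\beta+\beta^2\le2\beta^2$.
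\end{proof}

For the rest of this appendix let
\[
n=\frac1{\eta^2\sqrt u}\ge1,\qquad d=\lceil n\rceil\le2n.
\]
By \eqref{eq:psi} and the definition of $u$, for every $X>0$,
\begin{equation}\label{eq:convert}
t\sqrt u\ge X\quad\Longrightarrow\quad t\ge c\,\Psi_k(X).
\end{equation}

\begin{lemma}\label{lem:kl}
Let $\bQ$ be the joint law of the seed, $W$ and the samples in an experiment. Let $\bP$ be their law when every request is answered from $P$. If $N$ is the number of requested $Q$-samples, then
\[
KL(\bQ,\bP)\le\min\{t\eta^2,\ 8t^2/n^2\},\qquad KL(\bP,\bQ)\le28\,\E_{\bP}[N^2]/n^2.
\]
\end{lemma}
\begin{proof}
For $|g|\le1/2$, the divergence in either direction between a fair sign and a sign of mean $g$ is at most $g^2$. By the chain rule and Lemma~\ref{lem:prior}(ii), each of the two divergences is at most the expected sum of $g^2$ over the requested $Q$-samples, under its first argument. Lemma~\ref{lem:prior}(iii) gives $\E_{\bQ}[U]\le2\beta^2t$ at every step, and the first bound follows.

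For the second, put $V=\sum_xS_x^2$, so that $u\eta^2U\le4V/n^2$. Let $\Gamma$ be the $\bP$-expectation of the sum of the values of $V$ just before each requested $Q$-sample. We show that $\Gamma\le7\E_{\bP}[N^2]$. Under $\bP$ such a sample adds $1+2\sigma S_x$ to $V$, with $\sigma$ fair. In conditional mean it therefore adds at most $6V+1$ to $V^2$. It also adds at least $V$, in conditional mean, to the product of $V$ and the number of $Q$-requests so far. At the end of the experiment,
\[
\Gamma^2\le\E_{\bP}[NV]^2\le\E_{\bP}[N^2]\,\E_{\bP}[V^2]\le\E_{\bP}[N^2]\big(6\Gamma+\E_{\bP}[N^2]\big),
\]
where we used $N\le N^2$. Solving this quadratic inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:knownlower}}\label{app:known}
Let $T^*\ge1$ be the supremum of $\E[T]$ over the bags in the statement. We may assume it is finite. Put $t=\lceil2T^*\rceil\le3T^*$ and $\eta=84\rho$. Draw $(P,Q)$ from the prior, mark each coin independently with probability $\alpha$, and run the procedure for at most $t$ samples. Under $\P_1$, marked coins have law $Q$ and the others have law $P$. Under $\P_0$, all coins have law $P$. Lemma~\ref{lem:prior}(i), Markov's inequality and Claim~\ref{claim:null} give
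\begin{equation}\label{eq:twoprob}
\P_1(T\le t)\ge1/10,\qquad\P_0(T\le t)\le\delta.
\end{equation}
With the marks included in the seed, this is an experiment. By \eqref{eq:twoprob} and data processing, $KL(\P_1,\P_0)\ge\frac1{10}\log\frac1\delta-\log2\ge c\lambda$ if $\delta_0$ is small. Lemma~\ref{lem:kl} yields
\[
t\ge c\lambda/\eta^2,\qquad t\sqrt u\ge c\sqrt\lambda/\eta^2.
\]

Next, stop the experiment early if the number $N$ of samples from marked coins reaches $d$. Under $\P_0$ the run of the procedure is independent of the marks, so $\E_0[N]\le\alpha t$ and $\E_0[N^2]\le\alpha td$. Apply \eqref{eq:change} and Lemma~\ref{lem:kl} to the event that the procedure declares a coin or $N=d$. This gives $1/10\le2\delta+C\alpha t/d$, and therefore
\begin{equation}\label{eq:depth}
\alpha t\ge c\,d.
\end{equation}
In particular $t\sqrt u\ge c/(\alpha\eta^2)$. The theorem follows from the three bounds and \eqref{eq:convert}. \qed

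\subsection{Proof of Theorem~\ref{thm:unknownlower}}
We first show that marked coins remain invisible as long as none of them is sampled more than $d$ times. This holds even if together they supply many times $d$ samples, and even if the observer already holds $d$ samples known to come from $Q$.

Let $A\ge1$ and $D=\lceil300Ad\rceil$. An \emph{observer} first receives $d$ labelled $Q$-samples, and then takes at most $t$ samples from coins under the one-coin rule. Coins carry hidden independent marks, each with probability $\alpha'$. In the \emph{null bag} all coins give $P$-samples. In the \emph{capped bag} a marked coin gives a $Q$-sample if it has been sampled fewer than $d$ times and the marked coins have so far given fewer than $D$ $Q$-samples in total. All other samples are $P$-samples. The pair $(P,Q)$ is drawn from the prior.

\begin{lemma}\label{lem:hide}
Suppose $\alpha'\le\alpha\le1/4$, $d\le t$ and $\alpha t\le Ad$. For an absolute constant $C_2$, the total variation distance between the observer's views in the two bags is at most
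\[
\zeta=e^{-A/8}+\sqrt\alpha\,e^{C_2A}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Bounding the information in one sample.}
With the marks in the seed, the whole process is an experiment with at most $N_*=d+D\le302Ad$ $Q$-samples. By Lemma~\ref{lem:prior}(iii) and the maximal Azuma--Hoeffding inequality, the probability that $U$ ever exceeds $3\beta^2N_*$ is at most $e^{-\beta^2N_*/8}$. This is at most $e^{-A/8}$, because $\beta^2d\ge\eta^2n\ge1$.

Modify the capped bag so that marked coins give $P$-samples whenever $U>3\beta^2N_*$. This changes the law of the view by at most $e^{-A/8}$. In the modified bag, every $Q$-sample from a coin has
\[
\E[g^2\mid\cF]\le v:=3u\eta^2\beta^2N_*\le CA/d.
\]

Write $\P_0,\E_0$ for the null bag, and add $W$ to the view. For a fixed sequence of marks $\xi$, Lemma~\ref{lem:prior}(ii) shows that the likelihood ratio of the modified bag to the null bag is $M^\xi=\prod(1+g\sigma)$. The product runs over samples from coins, with $g=0$ at $P$-samples. By the one-coin rule,
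\[
M^\xi=\prod_{i\le t}L_i^{\xi_i},
\]
where $L_i$ is the product over the samples of coin $i$, computed as if that coin were marked. The factor $L_i$ depends on $\xi$ only through $\xi_1,\dots,\xi_{i-1}$. Let $\xi'$ be an independent copy of $\xi$, with factors $L_i'$. The $\chi^2$ divergence of the modified view from the null view is $\E_0[M^\xi M^{\xi'}]-1$, where $\xi,\xi'$ are independent of the view under $\P_0$.

\textbf{Step 2: One coin.}
Condition on the observer's seed, on $W$, on all samples before coin $i$, and on both sets of earlier marks. Let $\tau$ be the number of samples taken from coin $i$, possibly zero. Let $L_{(h)}$ be the product of the first $\min\{h,\tau\}$ factors of $L_i$. This is a martingale with mean one that is constant after $h=d$. Hence
\[
\Var_0(L_i)\le v\sum_{h=0}^{d-1}\E_0\big[L_{(h)}^2\1\{\tau>h\}\big].
\]
Define a probability measure $\widetilde\P$ by giving each sample of coin $i$ the conditional density $(1+g\sigma)^2/(1+\E_0[g^2\mid\cF])$ with respect to $\P_0$. The $h$th expectation above is at most $e^{vd}\,\widetilde\P(\tau>h)$. Each sample contributes
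\[
\log(1+\E_0[g^2\mid\cF])-\E_0[\log(1-g^2)\mid\cF]\le3v
\]
to $KL(\P_0,\widetilde\P)$. So \eqref{eq:change} gives $\widetilde\P(\tau>h)\le2\P_0(\tau>h)+6v\E_0[\tau]$. Summing over $h$,
\[
\Var_0(L_i)\le ve^{vd}(2+6vd)\,\E_0[\tau].
\]
The same bound holds for $L_i'$.

\textbf{Step 3: All coins.}
Put $\vartheta=4\alpha^2ve^{vd}(2+6vd)$. Since $vd\le CA$ and $\alpha t\le Ad$, we can choose $C_2$ so that $\vartheta t\le\alpha e^{2C_2A}$. We may assume $\vartheta t\le1$, since otherwise $\zeta>1$.

Averaging $L_i^{\xi_i}(L_i')^{\xi_i'}$ over the two marks of coin $i$ gives
\[
X=(1-\alpha'+\alpha'L_i)(1-\alpha'+\alpha'L_i')\ge1/2.
\]
Under the conditioning of Step 2, $\E_0[X]=1+\alpha'^2\Cov_0(L_i,L_i')\le1+\vartheta\E_0[\tau]/4$. Also $1-e^{-\vartheta\tau}\ge\vartheta\tau/2$, because $\vartheta\tau\le1$. Therefore
\[
\E_0[Xe^{-\vartheta\tau}]\le\E_0[X]-\vartheta\E_0[\tau]/4\le1.
\]
Writing $\tau_i$ for the number of samples from coin $i$, the partial products of $L_i^{\xi_i}(L_i')^{\xi_i'}e^{-\vartheta\tau_i}$ thus form a supermartingale. As $\sum_i\tau_i\le t$, we obtain $\E_0[M^\xi M^{\xi'}]\le e^{\vartheta t}\le1+2\vartheta t$. Total variation is at most half the square root of the $\chi^2$ divergence, so the modified and null views are within $\sqrt{\vartheta t}\le\sqrt\alpha\,e^{C_2A}$.
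\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknownlower}]
Let $T^*=\sup_{\mathcal B(k,H)}\E[T]$, which we may assume finite, and let $t=\lceil2T^*\rceil$. Theorem~\ref{thm:knownlower} with $\alpha=1/4$ and $\rho=2/\sqrt H$ gives $T^*\ge c[\Psi_k(H\sqrt\lambda)+H\lambda]$. By \eqref{eq:convert} and subadditivity, it remains to prove that $t\sqrt u\ge cH\log H$.

Let $a\in(0,1)$ be a small absolute constant, chosen before $H_0$, and put $A=a\log H$. We take $H_0$ large enough that $A\ge1$. Suppose for contradiction that
\[
t\sqrt u\le AH/84^2.
\]

\textbf{Step 1: Choosing a neglected scale.}
For $1\le j\le j_{\max}=\lfloor\frac14\log_2H\rfloor$, put
\[
\eta_j=2^{-j},\qquad\alpha_j=84^2\,4^j/H\le84^2/\sqrt H,\qquad n_j=4^j/\sqrt u.
\]
Our assumption says that $\alpha_jt\le An_j$. A $k$-sided bag with fraction $\alpha_j$ and distance at least $\eta_j/84$ belongs to $\mathcal B(k,H)$. So \eqref{eq:twoprob} and \eqref{eq:depth} hold at each scale. In particular $\lceil n_j\rceil\le t$ when $H_0$ is large.

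The law $\P_0$ of the run in which all coins follow $P$ is the same at every scale. Let $\tau_i$ be the number of samples from coin $i$ among the first $t$, and define
\[
\Phi_j=\alpha_j\,\E_0\sum_i\min\{1,\tau_i^2/n_j^2\}.
\]
The $n_j$ form a geometric sequence of ratio $4$, so $\sum_jn_j\min\{1,\tau^2/n_j^2\}\le3\tau$ for every $\tau\ge0$. With $\alpha_j\le An_j/t$ and $\sum_i\tau_i\le t$, this gives $\sum_j\Phi_j\le3A$. Hence some $j$ has $\Phi_j\le3A/j_{\max}\le Ca$. Fix this $j$, drop the subscript, and let $\P_1$ be as in Section~\ref{app:known} for these parameters.

Assign each marked coin independently and uniformly to one of $R=\lceil A^2/a\rceil$ groups. If $a\le1/(8C_2)$, the quantity in Lemma~\ref{lem:hide} satisfies $\zeta\le H^{-a/8}+84H^{-1/8}$. Since $R\le1+\log^2H$, we can take $H_0$ so large that $R\zeta\le a$.

\textbf{Step 2: One group alone.}
Consider the experiment in which only the coins of group 1 have law $Q$. Run the procedure for at most $t$ samples, and stop early if the number $N$ of samples from group 1 reaches $d$. Let $\bQ,\bP$ be as in Lemma~\ref{lem:kl}. Under $\bP$, membership of group 1 is independent of the run, and $N$ is at most the sum of $\min\{\tau_i,d\}$ over that group. Thus
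\[
\E_{\bP}\Big[\frac Nd\Big]\le\frac{\alpha t}{Rd}\le\frac AR,\qquad
\E_{\bP}\Big[\frac{N^2}{d^2}\Big]\le\frac\Phi R+\frac{A^2}{R^2}\le\frac{Ca}R.
\]
Lemma~\ref{lem:kl} gives $KL(\bP,\bQ)\le Ca/R$. By \eqref{eq:change},
\begin{equation}\label{eq:onegroup}
\bQ(N=d)\le\frac{Ca}R,\qquad\E_{\bQ}\Big[\frac Nd\Big]\le\frac{2A+Ca}R.
\end{equation}

\textbf{Step 3: All groups together.}
Under $\P_1$, cut the run as soon as one group has supplied $d$ samples or all groups together have supplied $D$. Let $\mathcal E$ be the event that this happens within the first $t$ samples. Let $N_r$ be the number of samples from group $r$ at the cut, or at the end of the run of at most $t$ samples if there is no cut.

We build an observer for Lemma~\ref{lem:hide} that simulates the procedure. Whenever a new coin is requested, the observer assigns it to group 1 with probability $\alpha/R$ and answers its flips from the labelled $Q$-samples. Otherwise it draws a coin from its own bag, for which we take $\alpha'=(\alpha-\alpha/R)/(1-\alpha/R)\le\alpha$. It stops when the procedure stops, when $t$ samples have been simulated, or when all $d$ labelled samples have been used.

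With the null bag, the number of labelled samples used has the law of $N$ under $\bQ$. This is because samples are independent given $(P,Q)$, so drawing some of them in advance changes nothing. With the capped bag, the simulation can be coupled to agree with the $\P_1$ run up to the cut, since no cap takes effect before then. The number of labelled samples used is then at least $N_1$. Lemma~\ref{lem:hide} and \eqref{eq:onegroup} therefore give
\[
\P_1(N_1=d)\le\frac{Ca}R+\zeta,\qquad\E_1\Big[\frac{N_1}d\Big]\le\frac{2A+Ca}R+\zeta.
\]
By symmetry the same holds for every group. Hence some $N_r$ equals $d$ with probability at most $Ca$. Also $\E_1\sum_rN_r\le(2A+Ca)d\le3Ad$ for small $a$, so $\sum_rN_r$ reaches $D$ with probability at most $1/100$. We conclude that $\P_1(\mathcal E)\le Ca+1/100$.

\textbf{Step 4: The contradiction.}
Outside $\mathcal E$, the $\P_1$ run agrees with a run on the capped bag with $\alpha'=\alpha$. Apply Lemma~\ref{lem:hide} to an observer that ignores its labelled samples. We get
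\[
\P_1(T\le t)\le\P_1(\mathcal E)+\P_0(T\le t)+\zeta\le Ca+\tfrac1{100}+\delta.
\]
For small $a$ and $\delta_0$ this contradicts \eqref{eq:twoprob}.
\end{proof}

\section{Proofs of Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:round}}
The one-coin rule and the bound on the number of samples are immediate from the description.

\textbf{Safety.} Condition on a coin being promoted, on the kinds of the reference and promoted coins, and on $f$. None of these depends on the values in the stored blocks. By Hoeffding's inequality, each of the five averages is farther than $w$ from its mean with probability at most $\delta'/5$. Suppose all five are within $w$.

If (A) holds, the promoted coin has a larger mean than the reference, so it is heavy. If (B) holds, the means of $f$ satisfy $\mu_{\rm pro}>\mu_{\rm ref}$ and $\mu_{\rm pro}+\mu_{\rm ref}>2\mu_{\rm mix}$. By the first inequality the two coins are of different kinds. If the promoted coin were light, then
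\[
\mu_{\rm mix}=(1-\alpha)\mu_{\rm pro}+\alpha\mu_{\rm ref}\ge(\mu_{\rm pro}+\mu_{\rm ref})/2,
\]
which contradicts the second.

\textbf{Screening.} The reference is light with probability at least $1/2$; condition on this. Given $Y$, let $a_j$ and $a'_j$ be the probabilities that $\varphi_j(Y,\cdot)$ outputs $1$ on a light and on a heavy coin. Let $j_*$ be the scale in the hypothesis. For the analysis, imagine that step 3 is run at every remaining scale, even after a promotion at an earlier one. We rule out four events.
\begin{enumerate}
\item \emph{$a_{j_*}>1/6$ or $a'_{j_*}<2/3$.} By Markov's inequality this has probability at most $0.06+0.03$.
\item \emph{Some $j$ with $a_j>1/3$ is kept, or some $j$ with $a_j\le1/6$ is deleted.} By Hoeffding's inequality this has probability at most $\sum_je^{-K_j/72}<0.01$.
\item \emph{A light coin is promoted at a scale with $a_j\le1/3$.} For such a coin, $2^{\rm counter}$ is a supermartingale, so the coin is promoted with probability at most $2^{1-h_j}$. The total probability is at most $\sum_jK_j2^{1-h_j}\le1/16$.
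\item \emph{The first two events do not occur, but scale $j_*$ promotes no coin.} At this scale the counter has drift at most $-1/3$ on a light coin and at least $1/3$ on a heavy coin. By optional stopping, these coins use at most $3$ and $3h_{j_*}$ evaluations in expectation. On a heavy coin $2^{-\rm counter}$ is a supermartingale, so the coin is promoted with probability at least $1/2$. Without the limit $K_{j_*}$, Wald's identity bounds the expected number of evaluations until a promotion by
\[
\frac{3+3\alpha h_{j_*}}{\alpha/2}\le6(2^{j_*}+2j_*+17)\le63\cdot2^{j_*}.
\]
So the limit is exceeded with probability at most $1/64$.
\end{enumerate}
These probabilities sum to less than $1/5$. Outside the four events, the promoted coin exists and is heavy.

\textbf{Certification.} Given a light reference and a heavy promoted coin, $(Y',Z)$ has law $P^m\otimes Q^m$. Given $f$ as well, the five averages are all within $w$ of their means with probability at least $1/2$. In the first case of the hypothesis, $\epsilon>4w$, and (A) then holds. In the second case, with probability at least $1/60$ we have $\mu_{\rm pro}-\mu_{\rm ref}\ge\gamma>16w$. Then
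\[
\mu_{\rm pro}+\mu_{\rm ref}-2\mu_{\rm mix}=(1-2\alpha)(\mu_{\rm pro}-\mu_{\rm ref})>8w,
\]
and (B) holds when the averages are within $w$. The overall probability is at least $\frac12\cdot\frac45\cdot\frac1{60}\cdot\frac12=\frac1{300}$. \qed

\subsection{Tests and learners}
\begin{lemma}\label{lem:ks}
For all $m\ge n\ge1$ there is an $(m,n)$-test that separates every pair with $n>64/\kappa^2$. For every $m$ there is an $(m,1)$-learner with margin $\kappa/2$ on every pair with $m\ge256/\kappa^2$.
\end{lemma}
\begin{proof}
The empirical distribution function of $n$ i.i.d.\ samples satisfies $\P(\sup|\widehat F-F|>y)\le2e^{-2ny^2}$ \citep{massart}. So with probability at least $1-4e^{-8}>0.99$, the difference of two such functions is uniformly within $4/\sqrt n$ of its mean. The test uses $n$ points from each sample, and outputs $1$ if the two empirical distribution functions differ somewhere by more than $4/\sqrt n$. The learner maximizes the second empirical mean minus the first over the functions $\1\{x\le y\}$ and $\1\{x>y\}$. With the same probability, the true difference of means for its choice is at least $\kappa-8/\sqrt m$.
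\end{proof}

In the next two lemmas a partition into $k$ cells is fixed, and $p,q$ are the vectors of cell masses.

\begin{lemma}[after \citealp{dk}]\label{lem:histtest}
For all $m\ge n\ge1$ there is an $(m,n)$-test that separates every pair with $n\ge Ck/(\rho^2\sqrt{\min\{m,k\}})$.
\end{lemma}
\begin{proof}
The condition implies $n\ge C$, so we may assume $n\ge3$. Put $n'=\lfloor n/3\rfloor$ and $r=\min\{k,\lfloor m/3\rfloor\}$. Let $N_x$ count the points in cell $x$ among $r$ points of the first sample, and put $w_x=1/(1+N_x)$. Since $\E[w_x]\le1/((r+1)p_x)$ and $w_x\le1$, we have $\E\sum_xw_x^2p_x^2\le1/r$. With probability at least $1-1/225$, then, $(\sum_xw_x^2p_x^2)^{1/2}\le15/\sqrt r$. Fix such weights.

Let $\hat p,\hat q$ be the histograms of $n'$ unused points from each sample, and set $X_x=\sqrt{w_x}(\hat q_x-\hat p_x)$. Form an independent copy $X'$ from further points. The test outputs $1$ if $\langle X,X'\rangle>450/(n'\sqrt r)$.

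The mean of this statistic is $\mu=\sum_xw_x(q_x-p_x)^2$. The covariance matrix $\Sigma$ of $X$ satisfies $0\preceq\Sigma\preceq\mathrm{diag}(w_x(p_x+q_x))/n'$. By the triangle inequality and $w_x\le1$,
\[
\|\Sigma\|_F\le\varsigma:=\frac{30}{n'\sqrt r}+\frac{\sqrt\mu}{n'},\qquad
\Var\langle X,X'\rangle=2\,\E[X]^\top\Sigma\,\E[X]+\|\Sigma\|_F^2\le2\mu\varsigma+\varsigma^2.
\]
When both samples come from $P$ we have $\mu=0$, and Chebyshev's inequality bounds the error by $1/225$. Otherwise Cauchy--Schwarz gives $\mu\ge4\rho^2/(k+r)\ge2\rho^2/k$. The hypothesis gives $n'\ge C'k/(\rho^2\sqrt r)$, with $C'$ as large as we wish. Hence $1/(n'\sqrt r)\le\mu/(2C')$ and $n'\sqrt\mu\ge C'$. So $\varsigma\le16\mu/C'$ and the threshold is at most $\mu/2$. For large $C'$, Chebyshev's inequality again bounds the error by $1/225$. In both cases the total error is at most $2/225<0.01$.
\end{proof}

\begin{lemma}[after \citealp{ghp}]\label{lem:histlearn}
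For every $m$ there is an $(m,1)$-learner with the following property. For every $\Lambda\ge1$, it has margin $\sqrt{\Lambda/m}$ on all pairs with $m\ge C[\Psi_k(\sqrt\Lambda/\rho^2)+\Lambda/\rho^2]$.
\end{lemma}
\begin{proof}
Put $n=m/3$, which we may assume is at least $100$. Use an independent Poisson$(n)$ number of points from each sample, and return $f=0$ if either number exceeds $m$. By Chebyshev's inequality this happens with probability at most $1/200$. We first analyze the learner as if the samples were unlimited.

Let $S_x$ be the count in cell $x$ from the second sample minus the count from the first. The $S_x$ are independent. The learner returns $f=(1+\sgn S_x)/2$ on cell $x$. With $y_x=q_x-p_x$,
\[
G:=2(\E_Q[f]-\E_P[f])=\sum_xy_x\sgn S_x.
\]
Suppose $y_x>0$. For $h\ge1$ we have $\P(S_x=-h)=(p_x/q_x)^h\,\P(S_x=h)$, so $d_h=\P(S_x=h)-\P(S_x=-h)\ge0$. Put $b_x=\sqrt{1+3n(p_x+q_x)}$. The first and third moments of a difference of independent Poisson variables give
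\[
\sum_hhd_h=ny_x,\qquad\sum_hh^3d_h=ny_x(b_x^2+n^2y_x^2).
\]
By H\"older's inequality, $\E[\sgn S_x]=\sum_hd_h\ge(\sum_hhd_h)^{3/2}(\sum_hh^3d_h)^{-1/2}\ge ny_x/(b_x+ny_x)$. The case $y_x<0$ is symmetric. Hence $\E[G]\ge\Xi:=\sum_xe_x$, where $e_x=ny_x^2/(b_x+n|y_x|)$. Two applications of Cauchy--Schwarz, followed by the hypothesis on $m$, give
\[
\Xi\ge\frac{4n\rho^2}{\sqrt{k(k+6n)}+2n\rho}\ge4\sqrt{\Lambda/n}.
\]

If $n|y_x|\ge b_x$, then $y_x^2\le4e_x^2$. Otherwise $y_x^2\le2b_xe_x/n\le6e_x/\sqrt n$. Thus
\[
\Var G\le\sum_xy_x^2\le4\Xi^2+6\Xi/\sqrt n\le10\,\Xi^2.
\]
By the Paley--Zygmund inequality, $\P(G\ge\Xi/2)\ge\E[G]^2/(4\E[G^2])\ge1/44$. On this event $G/2\ge\sqrt{\Lambda/n}\ge\sqrt{\Lambda/m}$. Finally, $1/44-1/200>1/60$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:equivupper} and Corollary~\ref{cor:tuned}}
In both cases run Algorithm~\ref{alg:round} for rounds $r=1,2,\dots$ until a coin is declared, with $\delta'=\delta_r=\delta/(2r^2)$ and the single scale $j=\lceil\log_2(1/\alpha)\rceil$. The procedure is $\delta$-safe because $\sum_r\delta_r\le\delta$.

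For Theorem~\ref{thm:equivupper}, use the given test $\varphi$, blocks of length $b=n$, and the learner $f(z)=\P(\varphi(Y',z)=1\mid Y')$. By Markov's inequality, $\E_{P^n}[f]\le1/6$ and $\E_{Q^n}[f]\ge2/3$ with probability at least $0.91$. So the learner has margin $1/2$. With $s=\lceil513\log(10/\delta_r)\rceil$, round $r$ succeeds with probability at least $1/300$ and costs at most $C(m+n/\alpha+n\lambda+n\log r)$. Summing against $(299/300)^{r-1}$ proves the theorem.

For Corollary~\ref{cor:tuned}, let $F$ be the bracket in its statement. Take $m=s=\lceil C'rF\rceil$, $n_j=\lfloor\alpha m\rfloor$ and $b=1$, with $C'$ large. By \eqref{eq:psi}, the test of Lemma~\ref{lem:histtest} separates the pair. Lemma~\ref{lem:histlearn} applies with $\Lambda=129\log(10/\delta_r)\le Cr\lambda$, and its margin meets the condition of Theorem~\ref{thm:round}. Round $r$ therefore succeeds with probability at least $1/300$ and costs at most $CrF$. Sum as before. \qed

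\subsection{Proof of Theorem~\ref{thm:main}}
By Theorem~\ref{thm:round}, the probability of ever declaring a light coin is at most $2\cdot500\sum_i\delta/(2000i^2)\le\delta$. Since $\sum_{j\in J}2^jn_j\le2B$, stage $\ell$ takes at most $C2^\ell$ samples.

Suppose that in one of the modes, part 3 of Theorem~\ref{thm:round} applies at every stage with $B\ge B_*$, where $B_*\ge1$. Each such stage then fails to stop with probability at most $(299/300)^{500}<1/4$, while the budget only doubles. If $L$ is the last stage, it follows that
\begin{equation}\label{eq:doubling}
\E[T]\le C\,\E[2^L]\le C'B_*.
\end{equation}
It remains to find $B_*$ for each mode. Put $j_*=\lceil\log_2(1/\alpha)\rceil\ge1$. We use that $n_{j_*}\ge\lfloor\alpha B/(2i)\rfloor$ and $\log(10/\delta')\le C(\lambda+\log i)$.

\textbf{Part (a).} In the threshold mode $i=\log_2B$. Put $G=1/(\alpha\Delta^2)\ge2$, and suppose that
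\[
B\ge C(Gi+\lambda/\Delta^2)
\]
for a large $C$. Then $j_*\in J$ and $n_{j_*}>64/\kappa^2$, so the test of Lemma~\ref{lem:ks} separates the pair. Also $s=B>512\log(10/\delta')/\Delta^2$. For $\alpha>1/4$ this is the first case of Theorem~\ref{thm:round}, part 3. For $\alpha\le1/4$ it is the second case, with margin $\kappa/2$. The displayed condition holds for all $B\ge B_*=C'(G\log G+\lambda/\Delta^2)$, so \eqref{eq:doubling} proves (a). In particular the algorithm stops almost surely on every bag, and it is $\delta$-probably correct.

\textbf{Part (b).} In the histogram mode $B/(2k^{2/3})\le2^i\le B/k^{2/3}$. Take
\[
B_*=C'\big[\Psi_k(H\log H)+\Psi_k(\sqrt\lambda/\rho^2)+\lambda/\rho^2\big]
\]
and let $B\ge B_*$. Since $H\ge4$, we have $2^i\ge C'H^{2/3}/2$. For large $C'$ this gives $i\ge1$ and $4^i\ge2H\ge2/\alpha$. So the mode is active and $j_*\le2i$.

Write $B=x\Psi_k(H\log H)$, where $x\ge C'$. Then $2^i\le2xH\log H$, so $i\le C\log x\,\log H$ and
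\[
\Psi_k(Hi)\le\frac{C\log x}{x}\,B.
\]
Moreover $(\log i)/\rho^2$ and $\sqrt{\log i}/\rho^2$ are both at most $Hi\le\Psi_k(Hi)$. Put $\Lambda=129\log(10/\delta')$. For any prescribed constant $C_3\ge1$, subadditivity and a large enough $C'$ now give
\[
B\ge C_3\Psi_k(Hi)\qquad\text{and}\qquad B\ge C_3\big[\Psi_k(\sqrt\Lambda/\rho^2)+\Lambda/\rho^2\big].
\]
By \eqref{eq:psi}, the first inequality implies $\alpha B/i\ge C_3k/(\rho^2\sqrt{\min\{B,k\}})$. Hence $j_*\in J$, and the test of Lemma~\ref{lem:histtest} separates the pair. By the second inequality and Lemma~\ref{lem:histlearn}, the learner has margin $\gamma=\sqrt{\Lambda/B}$, and $s=\Lambda/\gamma^2>128\log(10/\delta')/\gamma^2$. Part 3 of Theorem~\ref{thm:round} applies, and \eqref{eq:doubling} proves (b). \qed

\subsection{Proofs of Corollaries~\ref{cor:minimax} and~\ref{cor:free}}
Corollary~\ref{cor:minimax} follows from Theorem~\ref{thm:unknownlower} and Theorem~\ref{thm:main}(b), since $1/\rho^2\le1/(\alpha\rho^2)\le H$ on $\mathcal B(k,H)$.

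For Corollary~\ref{cor:free}, let copy $r$ of Algorithm~\ref{alg:main} use $2^r$ equal intervals and error probability $\delta/(2r^2)$. Execute the stages of all copies on fresh coins, ordering the pairs (copy $r$, stage $\ell$) by increasing $r^22^\ell$. Stop at the first declaration. The one-coin rule is respected, and the error probabilities sum to at most $\delta$. Suppose copy $r$, run alone, would stop at stage $L_r$. Then every executed stage $(r',\ell)$ has $2^\ell\le r^22^{L_r}/r'^2$, so
\[
T\le C\sum_{r'\ge1}\frac{r^22^{L_r}}{r'^2}\le C'r^22^{L_r}.
\]
Take expectations and use the bound on $\E[2^{L_r}]$ from \eqref{eq:doubling}. Copy $1$ gives the bound of part (a), and copy $r$ gives the $r$th term of the infimum. \qed

\end{document}
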